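\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\RS}{\mathfrak{R}_S}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\inn}[1]{\langle#1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Tight Class-size-independent Bounds\\ for Multinomial Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
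Lei, Dogan, Zhou and Kloft bound the generalization error of multinomial logistic regression with $c$ classes, $n$ examples and a block $\ell_{2,p}$ constraint of radius $\Lambda$, $p\ge2$, by $\Lambda c^{1/2-1/p}/\sqrt n$ up to logarithms. We study how far this bound can be improved. The Rademacher complexity of the loss splits into an explicit term for the true-class score and a term for the log-partition function. We prove that the second term stops growing with $c$. For $p=\infty$, $\Lambda\ge1$ and $c\ge\min\{n,e^\Lambda\}$, its worst-case value is
\[
\log\big(1+\sqrt{e^\Lambda/n}\,\big)
\]
up to universal constants. Contraction gives only $\Lambda e^{2\Lambda}/\sqrt n$. This determines the worst-case complexity of the loss for every sequence of labels. For finite $p$, the best class-size-independent bound on the log-partition term is $\Lambda^{p/2}/\sqrt n$ up to powers of $\log\Lambda$. The Crammer--Singer loss admits no such improvement when $p>2$. We also obtain the exact dimension-free rate of uniform convergence for entropic optimal transport.

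\medskip
\noindent\textbf{Keywords}: Multi-class classification, Multinomial logistic regression, Rademacher complexities, Lower bounds, Entropic optimal transport.
\end{abstract}

\section{Introduction}

A softmax over linear scores is the usual way to predict one of many classes. Its capacity is often controlled by a norm constraint, and the number of classes $c$ may be as large as the sample size $n$. It is then important to know which part of a generalization bound has to grow with $c$.

Lei, Dogan, Zhou and Kloft \cite{LDZK} analyze this problem through the Lipschitz constants of the loss. For inputs in the unit ball and class vectors in the block $\ell_{2,p}$ ball of radius $\Lambda$, $p\ge2$, they bound the Rademacher complexity (RC) of the loss class by
\begin{equation}\label{eq:source}
O\big(\Lambda\,c^{\frac12-\frac1p}\,n^{-\frac12}\log^{\frac32}(nc)\big);
\end{equation}
see Theorem 5 and Proposition 7 there. The bound is the same for the Crammer--Singer loss and for the multinomial logistic loss, which is the one used in their experiments. Their Theorem 2 separates a term involving all $c$ scores from a term involving only the true-class score, and the former dominates.

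For the logistic loss these roles are eventually reversed. Once $c$ is large, only the true-class score can make the complexity grow. This paper determines the level at which the other term saturates.

\subsection{Contributions in a Nutshell}

Suppose every class vector has norm at most $\Lambda$. A simple example shows that the log-partition function $x\mapsto\log\sum_je^{\inn{w_j,x}}$ can be switched independently on $e^\Lambda$ inputs. Our main theorem says that this example is the worst one up to a universal constant, for any number of classes and any dimension. The upper bound has no extra factor in $\Lambda$, $\log c$ or $\log n$. Thus the sample size needed for uniform convergence to a small accuracy $\epsilon$ is of order $e^\Lambda/\epsilon^2$.

\section{Related Work and Contributions}

\subsection{Related Work}

\subsubsection{Bounds that Depend on the Class Size}

Data-dependent multi-class bounds go back to Koltchinskii and Panchenko \cite{KP}. Gaussian comparison \cite{LDBK} and vector contraction \cite{Maurer} preserve the coupling between classes, and \cite{LDBK} proposes the goal of removing $c$ altogether. Lipschitz continuity in the $\ell_\infty$-norm is used in \cite{LDZK}, and later by Foster and Rakhlin \cite{FR} and by Attias and Kontorovich \cite{AK}. Under a separate norm constraint for each class, all these bounds grow at least like $\sqrt c$.

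Maximov and Reshetova \cite{MR} prove a lower bound linear in $c$ for general margin classes. Magen and Shamir \cite{MS} show that arbitrary $\ell_2$-Lipschitz losses on a Frobenius ball have a size-independent sample complexity, which is exponential in $\Lambda^2/\epsilon^2$.

\subsubsection{Bounds for Log-partition Functions}

Two applications of scalar contraction bound the RC of the log-partition function by $\Lambda e^{2\Lambda}/\sqrt n$ for all $c$. This corresponds to $\Lambda^2e^{4\Lambda}/\epsilon^2$ samples. We know of no earlier determination of the right exponent. For the related InfoNCE loss, Whiteley \cite{Whiteley} obtains complexity bounds that stabilize as the number of negative examples grows.

Log-partition functions are also the dual potentials of entropic optimal transport with regularization $1/\Lambda$. There, Genevay et al.\ \cite{G19} prove a dimension-dependent rate $n^{-1/2}$. Rigollet and Stromme \cite{RS} prove dimension-free rates for fixed marginals, with constants exponential in $\Lambda$.

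The number $e^\Lambda$ has appeared before as a limit on fitting. Wang et al.\ \cite{NormFace} observe that a normalized softmax has large training loss on balanced classes if $c$ is much larger than $e^\Lambda$.

\subsection{Contributions of this Paper}

\subsubsection{Lower Bounds}

On every sample, the RC of the logistic loss is comparable to the sum of the RCs of its two parts (Proposition \ref{prop:split}). An explicit example then gives lower bounds for every sequence of labels, and also for the uniform generalization error itself (Theorem \ref{thm:lower}).

\subsubsection{Matching Upper Bounds}

Most of the work goes into proving that the example is extremal (Theorems \ref{thm:upper} and \ref{thm:p}). The key is a structural inequality for the softmax (Lemma \ref{lem:structure}). It lets us estimate a partition function from about $e^\Lambda$ random messages, each carrying a bounded amount of information on average.

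The proof uses several known ideas. These are sampling by sensitivities \cite{LS}, Gaussian perturbation of weights \cite{LST}, information bounds for suprema and their chaining \cite{RZ,AAV}, and antithetic multilevel Monte Carlo \cite{BG,Giles}. We also use the link between Gaussian widths and Shtarkov's code \cite{Shtarkov,Vitale,Mourtada}. The comparison of matched and independent pairs in Lemma \ref{lem:structure} is the one that underlies the mutual information bound of \cite{CLUB}.

\section{Main Results}

\subsection{Problem Setting}

Inputs are identified with their feature vectors, which lie in the unit ball $\B$ of a Hilbert space $H$. For features of norm at most $B$, replace $\Lambda$ by $B\Lambda$. The upper bounds hold in any dimension, and the lower bounds assume $\dim H\ge n$. The sample is $S=\{(x_i,y_i)\}_{i=1}^n$, with labels in $\{1,\dots,c\}$ and $c\ge2$.

For $w=(w_1,\dots,w_c)\in H^c$, the multinomial logistic loss is
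\[
Z_w(x)-\inn{w_y,x},\qquad\text{where}\quad Z_w(x)=\log\sum_{j=1}^ce^{\inn{w_j,x}}.
\]
Fix $p\in[2,\infty]$ and let $\|w\|_{2,p}$ be the $\ell_p$-norm of $(\|w_j\|)_j$. As $w$ ranges over $\|w\|_{2,p}\le\Lambda$, the losses form a class $\cF_p$, the log-partition functions $Z_w$ form a class $\cP_p$, and the true-class scores $\inn{w_y,x}$ form a class $\cT_p$. For an i.i.d.\ sample, the quantity bounded in \cite{LDZK} is
\[
\gap_p=\sup_{f\in\cF_p}\Big[\E f(x,y)-\frac1n\sum_{i=1}^nf(x_i,y_i)\Big].
\]

\subsection{Notations}

The empirical RC is $\RS(\cF)=\frac1n\E\sup_{f\in\cF}\sum_i\epsilon_if(x_i,y_i)$, with independent uniform signs $\epsilon_i$. The letter $C$ denotes universal constants, and $\asymp$ means equality up to such constants. We write $p^*$ for the dual exponent, $n_j$ for the number of examples with label $j$, and
\[
\Phi_n(\Lambda)=\log\big(1+\sqrt{e^\Lambda/n}\,\big).
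\]
Allowing any number of classes and arbitrary intercepts leads to the class
\[
\cL_\Lambda=\Big\{F(x)=\log\sum_{j=1}^M\mu_je^{\inn{w_j,x}}:\ M\ge1,\ \mu_j>0,\ \sum_j\mu_j=1,\ \|w_j\|\le\Lambda\Big\}.
\]
Its members satisfy $F(0)=0$ and $|F|\le\Lambda$ on $\B$. Moreover $\cP_p\subset\log c+\cL_\Lambda$.

By duality and Jensen's inequality, the true-class term is
\begin{equation}\label{eq:label}
\RS(\cT_p)=\frac\Lambda n\,\E\Big\|\Big(\sum_{i:y_i=j}\epsilon_ix_i\Big)_{j=1}^c\Big\|_{2,p^*}
\le\frac\Lambda n\Big(\sum_{j=1}^cn_j^{p^*/2}\Big)^{1/p^*},
\end{equation}
with equality for orthonormal inputs. All proofs are in Section \ref{sec:proofs}.

\subsection{Lower Bounds}

The two parts of the loss cannot cancel, so each of them gives a lower bound.

\begin{proposition}[Splitting of the loss]\label{prop:split}
For every sample, $|\RS(\cF_p)-\RS(\cT_p)|\le\RS(\cP_p)$ and
\[
\RS(\cF_p)\ge\tfrac1{13}\big(\RS(\cT_p)+\RS(\cP_p)\big).
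\]
\end{proposition}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $k,m$ be positive integers with $m\le n$ and $km\le c$. Let $b>0$ satisfy $b(km)^{1/p}\le\Lambda$, and put $\eta=\log\big(1+k(e^b-1)/c\big)$.
\begin{enumerate}[(a)]
\item There are inputs for which $\RS(\cP_p)\ge\frac\eta4\sqrt{m/n}$.
\item If $m\ge2$ and $km<c$, there is a distribution with a single label for which $\E\,\gap_p\ge\frac\eta7\sqrt{m/n}$.
\end{enumerate}
For $p=\infty$, $b=\Lambda\ge1$, $m=\min\{n,\lfloor e^\Lambda\rfloor\}$ and $k\ge c/(2m)$, we have $\eta\sqrt{m/n}\ge\Phi_n(\Lambda)/9$.
\end{theorem}

\begin{remark}[Few classes]
Suppose $c\le n$ and $\Lambda c^{-1/p}\ge2\log c$. The choice $k=1$, $m=c$, $b=\Lambda c^{-1/p}$ gives $\eta\ge b/2$. In this range \eqref{eq:source} is therefore tight up to its logarithmic factor, for every sequence of labels.
\end{remark}

\subsection{Matching Upper Bounds}

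Each class of a softmax may have its own most favorable input. The next lemma implies that the probabilities attained at these inputs sum to at most $e^\Lambda$. It also provides a Gaussian decay away from the class vector, which is what removes all factors polynomial in $\Lambda$ from the main theorem.

\begin{lemma}[Structural lemma]\label{lem:structure}
For $F\in\cL_\Lambda$, put
\[
u_j=\frac{w_j}{\Lambda},\qquad q_j(x)=\mu_je^{\inn{w_j,x}-F(x)},\qquad
s_j=\sup_{x\in\B}\,q_j(x)\,e^{\Lambda\|x-u_j\|^2/4}.
\]
Then $\sum_js_j\le e^\Lambda$.
\end{lemma}

\begin{theorem}[Upper bound for separate norm constraints]\label{thm:upper}
For all $\Lambda>0$ and all samples, $\RS(\cL_\Lambda)\le C\,\Phi_n(\Lambda)$. In particular $\RS(\cP_\infty)\le C\,\Phi_n(\Lambda)$ for every $c$.
\end{theorem}

For finite $p$, the critical configuration has $e^\lambda$ classes of norm $\lambda$, where
\begin{equation}\label{eq:lambda}
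\lambda e^{\lambda/p}=\Lambda.
\end{equation}
Thus $e^\lambda=(\Lambda/\lambda)^p$. If $\Lambda\ge2$, then $1\le\lambda\le p\log\Lambda$.

\begin{theorem}[Bounds for finite $p$]\label{thm:p}
Let $2\le p<\infty$ and $\Lambda\ge2$. For all $c$ and all samples,
\[
\RS(\cP_p)\le C\lambda^{5/2}\sqrt{e^\lambda/n}.
\]
For $c=\lfloor e^\lambda\rfloor$ and every $n\ge c$, there are inputs with $\RS(\cP_p)\ge C^{-1}\sqrt{e^\lambda/n}$.
\end{theorem}

\begin{remark}[Role of the Hilbert norm]
Theorem \ref{thm:upper} does not follow from the range $[-\Lambda,\Lambda]$ of the scores. Take $c=m=\lfloor e^{2\Lambda}\rfloor$, inputs $2e_r-\mathbf 1\in\{\pm1\}^{m+1}$, and $w_r\in\{\Lambda e_r,\Lambda e_{m+1}\}$, for $r\le m$. All scores are $\pm\Lambda$. Yet for $\Lambda\ge1$ and $n\ge m$, the proof of Theorem \ref{thm:lower}(a) gives an RC of order at least $e^\Lambda/\sqrt n$.
\end{remark}

\section{Applications}

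\subsection{Multinomial Logistic Regression}

\begin{corollary}[Exact order for every sequence of labels]\label{cor:exact}
Let $\Lambda\ge1$ and $c\ge\min\{n,e^\Lambda\}$. For all labels $y_1,\dots,y_n$,
\[
\sup_{x_1,\dots,x_n\in\B}\RS(\cF_\infty)\asymp\frac\Lambda n\sum_{j=1}^c\sqrt{n_j}+\log\big(1+\sqrt{e^\Lambda/n}\,\big).
\]
\end{corollary}

\begin{corollary}[Generalization bounds]\label{cor:gen}
Let $\Lambda\ge2$. Put $\Gamma=\Phi_n(\Lambda)$ if $p=\infty$, and $\Gamma=\lambda^{5/2}\sqrt{e^\lambda/n}$ otherwise. With probability at least $1-\delta$,
\[
\gap_p\le2\RS(\cT_p)+C\,\Gamma+12\Lambda\sqrt{\frac{\log(2/\delta)}{2n}}.
\]
If $n\ge2$ and $c>\min\{n,e^\Lambda\}$, some distribution with a single label has $\E\,\gap_\infty\ge\Phi_n(\Lambda)/63$.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Bounds on $\sqrt n$ times the RC, up to constants. The last column is the worst case over $c$, $n$ and the inputs. To pass from $\cP_p$ to $\cF_p$, add the true-class term \eqref{eq:label}.}\label{tab}
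\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
 & $\cF_p$, by \cite{LDZK} & $\cP_p$, upper bound & $\cP_p$, lower bound\\\hline
$2\le p<\infty$ & $\Lambda c^{1/2-1/p}\log^{3/2}(nc)$ & $\lambda^{5/2}(\Lambda/\lambda)^{p/2}$ & $(\Lambda/\lambda)^{p/2}$\\\hline
$p=\infty$ & $\Lambda\sqrt c\,\log^{3/2}(nc)$ & $e^{\Lambda/2}$ & $e^{\Lambda/2}$\\\hline
\end{tabular}
\end{table}

\begin{remark}[Comparison with the state of the art]
Table \ref{tab} summarizes the bounds for $\Lambda\ge2$. If the label probabilities $\pi_j$ have bounded $\sum_j\pi_j^{p^*/2}$, then the expectation of \eqref{eq:label} is $O(\Lambda/\sqrt n)$. The whole bound is then independent of $c$, whereas \eqref{eq:source} grows polynomially for $p>2$. For $p=2$, the RC is $O(\Lambda\log^{3/2}\Lambda/\sqrt n)$ for all labels.

For balanced labels the power of $c$ in \eqref{eq:source} cannot be improved, but we identify the leading term. With unit-norm inputs and $n_j=n/c$, Khintchine's inequality gives $\RS(\cT_\infty)\ge\Lambda\sqrt{c/(2n)}$. Hence, on every such sample and for $\Lambda\ge1$,
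\[
\RS(\cF_\infty)=\big(1+O(\sqrt{e^\Lambda/c}\,)\big)\,\RS(\cT_\infty).
\]
The left side is approximated in \cite{LDZK} by nonconvex optimization. The right side is given by \eqref{eq:label}.
\end{remark}

\begin{remark}[Schatten norms]
For $p\ge2$, the Schatten-$p$ ball lies inside the $\ell_{2,p}$ ball \cite[proof of Corollary 10]{LDZK}, so the upper bounds carry over. The proof of Proposition \ref{prop:split} is unchanged. The matrices in Theorem \ref{thm:lower} are diagonal when $k=1$, so those lower bounds carry over as well. The last two columns of Table \ref{tab} therefore also hold for Schatten norms.
\end{remark}

\begin{remark}[Crammer--Singer loss]
Consider the loss $\max_{j\ne y}(1-\inn{w_y-w_j,x})_+$ with $3\le c\le n+1$. In the example of Theorem \ref{thm:lower}(b), take $k=1$, $m=c-1$ and $b=\Lambda m^{-1/p}$. The loss then jumps by $b$ instead of $\eta$. So the expected gap is at least $\Lambda(c-1)^{1/2-1/p}/(7\sqrt n)$, even with a single label. Both losses are $2$-Lipschitz for the $\ell_\infty$- and $\ell_2$-norms, so these constants alone cannot yield Corollary \ref{cor:gen} for $p>2$.
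\end{remark}

\subsection{Entropic Optimal Transport}

For probability measures $P,Q$ on the unit ball of $\R^d$, let
\[
\OT_\varepsilon(P,Q)=\min_\pi\Big[-\int\inn{x,u}\,d\pi(x,u)+\varepsilon\,\KL(\pi\|P\otimes Q)\Big],
\]
where $\pi$ ranges over couplings. Using the cost $\frac12\|x-u\|^2$ instead only adds half the second moments of $P$ and $Q$. Let $P_n$ be the empirical measure of $n$ draws from $P$. When $Q$ is fitted to the data, one needs convergence uniformly in $Q$.

\begin{corollary}[Dimension-free uniform rate]\label{cor:ot}
For $0<\varepsilon\le1$ and $n\ge2$,
\[
\sup_{d,\,P}\ \E\sup_Q\big|\OT_\varepsilon(P_n,Q)-\OT_\varepsilon(P,Q)\big|\asymp\varepsilon\log\big(1+\sqrt{e^{1/\varepsilon}/n}\,\big).
\]
\end{corollary}

\section{Proofs}\label{sec:proofs}

For a bounded set $T\subset\R^n$, write $\omega(T)=\E\sup_{t\in T}\inn{g,t}$, where $g$ is standard Gaussian. When the inputs are fixed, we identify a function with its vector of values. The standard facts (F1)--(F5) are stated in the appendix.

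\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Proposition \ref{prop:split}]
The RC is subadditive and is unchanged when a class is negated. This gives the first claim, and also $\RS(\cP_p)\le\RS(\cF_p)+\RS(\cT_p)$. It remains to show that $\RS(\cT_p)\le6\RS(\cF_p)$.

Let $J$ be a set of at most $c/2$ classes, and let $\sigma$ be a permutation that maps $J$ into its complement. Consider the feasible $w$ that vanish outside $J$. Permuting the class vectors leaves $Z_w$ unchanged, so $\inn{w_y-w_{\sigma(y)},x}$ is a difference of two members of $\cF_p$. These functions therefore have RC at most $2\RS(\cF_p)$.

Delete the terms with $y_i\notin J$ from the Rademacher sum. By Jensen's inequality this does not increase the expected supremum. What remains is the RC of the true-class scores of those $w$ that vanish outside $J$. The classes can be partitioned into at most three such sets $J$, and summing over them proves the claim.
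\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take orthonormal vectors $e_1,\dots,e_m$ and $m$ disjoint groups of $k$ classes. For $A\subset\{1,\dots,m\}$, give the classes of group $r$ the vector $be_r$ if $r\in A$. Give all other classes the vector $0$. This $w$ is feasible, and
\[
Z_w(e_r)=\log c+\eta\,\mathbf 1\{r\in A\},\qquad Z_w(0)=\log c.
\]

(a) Use each $e_r$ as an input $t=\lfloor n/m\rfloor\ge n/(2m)$ times, and set the remaining inputs to $0$. Maximizing over $A$ and using (F4),
\[
\RS(\cP_p)\ge\frac{\eta m}{2n}\,\E|\epsilon_1+\dots+\epsilon_t|\ge\frac{\eta m}{2n}\sqrt{\frac t2}\ge\frac\eta4\sqrt{\frac mn}.
\]

(b) Let $x$ be uniform on $\{e_1,\dots,e_m\}$, and let $y$ be a fixed class outside the groups. The loss is then $Z_w(x)$. Maximizing over $A$ gives $\E\,\gap_p\ge\frac{\eta m}{2n}\E|X|$, where $X$ is a centered $\mathrm{Bin}(n,1/m)$ variable. Its variance $v$ is at least $n/(2m)\ge\frac12$, so $\E X^4\le3v^2+v\le5v^2$. By H\"older's inequality, $\E|X|\ge v^{3/2}/(\E X^4)^{1/2}\ge\sqrt{n/(10m)}$. Since $2\sqrt{10}<7$, this proves (b).

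For the last claim, $e^\Lambda-1\ge e^\Lambda/2$ and concavity give
\[
\eta\ge\log\big(1+e^\Lambda/(4m)\big)\ge\tfrac14\log(1+e^\Lambda/m).
\]
If $n\le e^\Lambda$, then $m=n$ and $\eta\ge\Phi_n(\Lambda)/4$. Otherwise $\eta\ge(\log2)/4$ and $\sqrt{m/n}\ge\sqrt{e^\Lambda/(2n)}\ge\Phi_n(\Lambda)/\sqrt2$.
\end{proof}

\subsection{Proof of the Structural Lemma}

\begin{proof}[Proof of Lemma \ref{lem:structure}]
Choose any points $z_j\in\B$. Put $t_j=q_j(z_j)e^{\Lambda\|z_j-u_j\|^2/4}$ and $\Sigma=\sum_jt_j$. It suffices to show that $\log\Sigma\le\Lambda$.

Let $J,J'$ be independent, each equal to $j$ with probability $t_j/\Sigma$. For every $z$, the numbers $q_j(z)$ form a probability vector. Nonnegativity of relative entropy thus gives
\[
\E\log q_J(z_{J'})\le\E\log t_J-\log\Sigma.
\]
Since $\log q_j(z)=\log\mu_j+\Lambda\inn{u_j,z}-F(z)$, the intercepts and the values of $F$ cancel in the difference
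\[
\E\log q_J(z_J)-\E\log q_J(z_{J'})=\Lambda\big(\E\inn{u_J,z_J}-\inn{\E u_J,\E z_J}\big).
\]
Also $-\inn{\E u_J,\E z_J}\le\frac14\|\E(u_J-z_J)\|^2\le\frac14\E\|u_J-z_J\|^2$. Combining these relations with the definition of $t_j$,
\[
\log\Sigma\le\Lambda\,\E\big[\inn{u_J,z_J}+\tfrac12\|u_J-z_J\|^2\big]=\tfrac\Lambda2\,\E\big[\|u_J\|^2+\|z_J\|^2\big]\le\Lambda.\qedhere
\]
\end{proof}

A first consequence is that the radius can be lowered at a bounded cost.

\begin{lemma}\label{lem:temper}
Let $0<h\le\Lambda/2$ and $\beta=1-h/\Lambda\ge\frac12$. For each $F\in\cL_\Lambda$ there is $G\in\beta^{-1}\cL_{\Lambda-h}$ with $|F-G|\le2h$ on $\B$.
\end{lemma}

\begin{proof}
Put $G_0(x)=\beta^{-1}\log\sum_js_j^{1-\beta}\mu_j^\beta e^{\beta\inn{w_j,x}}$. Then $e^{\beta(G_0-F)}=\sum_js_j^{1-\beta}q_j^\beta$. This sum is at least $1$ because $q_j\le s_j$. It is at most $e^{(1-\beta)\Lambda}=e^h$ by H\"older's inequality and Lemma \ref{lem:structure}. Hence $0\le G_0-F\le2h$. As $F(0)=0$, we can take $G=G_0-G_0(0)$.
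\end{proof}

\subsection{Proof of the Main Upper Bound}

Let $\kappa(\Lambda)$ be the supremum of $\omega(\cL_\Lambda)/\sqrt n$ over all $n$ and all $x_1,\dots,x_n\in\B$. We will prove
\begin{equation}\label{eq:goal}
\kappa(\Lambda)\le Ce^{\Lambda/2}.
\end{equation}
The functions $\log$ and $\exp$ are $e^\Lambda$-Lipschitz on the ranges involved, and taking a convex hull does not change $\omega$. So (F1) gives the preliminary bound
\begin{equation}\label{eq:crude}
\kappa(\Lambda)\le\Lambda e^{2\Lambda}.
\end{equation}
For weights $\alpha_i\ge0$ we also have
\begin{equation}\label{eq:weights}
\E\sup_{F\in\cL_\Lambda}\sum_i\alpha_ig_iF(x_i)\le\kappa(\Lambda)\|\alpha\|_2.
\end{equation}
If all $\alpha_i^2$ are integers, this follows by repeating $x_i$ exactly $\alpha_i^2$ times. Scaling and continuity give the general case.

For fixed inputs we may project all $w_j$ onto their span, so from now on we work in $\R^d$. Put $N=e^\Lambda$. The next lemma encodes $F$ by a random message from which every $e^{F(x_i)}$ can be estimated without bias.

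\begin{lemma}[Random messages]\label{lem:message}
Fix $x_1,\dots,x_n\in\B$. There are a message space and nonnegative functions $U_1,\dots,U_n$ on it, not depending on $F$, and a law $P_F$ on this space for each $F\in\cL_\Lambda$, with the following properties. Let $Y_1,\dots,Y_K$ be i.i.d.\ with law $P_F$, and let $\bar U_i=K^{-1}\sum_tU_i(Y_t)$.
\begin{enumerate}[(a)]
\item $\E\bar U_i=e^{F(x_i)}$ for all $i$.
\item If $K\ge N$, then $\frac1n\sum_i\E\big(\bar U_ie^{-F(x_i)}-1\big)^4\le C(N/K)^2$.
\item There is a law $Q_K$, not depending on $F$, with $\KL(P_F^{\otimes K}\|Q_K)\le CK+\kappa(\Lambda)\sqrt K$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: sampling weights.} With the notation of Lemma \ref{lem:structure}, define
\[
\pi_{ij}=\frac{q_j(x_i)}n,\qquad v_{ij}=\frac{q_j(x_i)}{s_j},\qquad m_j=\sum_i\pi_{ij}v_{ij},\qquad r_j=\Big(\frac{s_j}{Nm_j}\Big)^{1/4}.
\]
The $\pi_{ij}$ sum to one. By the definition of $s_j$,
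\begin{equation}\label{eq:decay}
0<v_{ij}\le1,\qquad\Lambda\|x_i-u_j\|^2\le4\log(1/v_{ij}).
\end{equation}
We have $\sum_jm_j\le1$, and $\sum_jm_jr_j^4\le1$ by Lemma \ref{lem:structure}. H\"older's inequality then gives $\sum_jm_jr_j^a\le1$ for $0\le a\le4$.

Put $\Pi_{kj}=\pi_{kj}v_{kj}r_j^3$ and $\nu_j=\sum_k\Pi_{kj}=m_jr_j^3$. Then
\begin{equation}\label{eq:moments}
\sum_{k,j}\Pi_{kj}\le1,\qquad\sum_{k,j}\Pi_{kj}r_j^{\pm1}\le1,\qquad
\sum_{k,j}\Pi_{kj}v_{kj}^{-1/4}=\sum_{k,j}\pi_{kj}(v_{kj}r_j^4)^{3/4}\le1,
\end{equation}
the last by Jensen's inequality. We also record that
\begin{equation}\label{eq:ratio}
q_j(x_i)/\nu_j=Nr_jv_{ij}.
\end{equation}

\textbf{Step 2: the message.} Draw a sample index $k$ and a class $j$ with probability $\Pi_{kj}$. With the remaining probability send an empty message, on which all $U_i$ are zero. Otherwise send $Y=(k,A,B,V)$, where
\[
A=F(x_k)+\xi,\qquad B=\log(r_jv_{kj})+\xi',\qquad V=\sqrt\Lambda\,(u_j-x_k)+\sigma\zeta.
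\]
Here $\xi,\xi'\in\R$ and $\zeta\in\R^d$ are independent standard Gaussians, and $\sigma^2=1/192$. The message describes class $j$ relative to the input $x_k$. Define
\[
U_i(Y)=N\exp\Big(A+B-1+\inn{\Lambda x_k+\sqrt\Lambda\,V,\,x_i-x_k}-\tfrac12\sigma^2\Lambda\|x_i-x_k\|^2\Big).
\]
Note that $\Lambda x_k+\sqrt\Lambda\,V=w_j+\sigma\sqrt\Lambda\,\zeta$ and $e^{F(x_k)}q_j(x_k)e^{\inn{w_j,x_i-x_k}}=e^{F(x_i)}q_j(x_i)$. With \eqref{eq:ratio}, this gives
\[
X_i:=U_i(Y)e^{-F(x_i)}=\frac{q_j(x_i)}{\nu_j}\,e^{\chi-\tau^2/2},
\]
where, given $(k,j)$, the variable $\chi$ is centered Gaussian with variance $\tau^2=2+\sigma^2\Lambda\|x_i-x_k\|^2$. Thus $\E X_i=\sum_jq_j(x_i)=1$, which is (a).

\textbf{Step 3: fourth moments.} By \eqref{eq:decay}, $\Lambda\|x_i-x_k\|^2\le8\log(1/(v_{ij}v_{kj}))$. So the conditional fourth moment of $e^{\chi-\tau^2/2}$ is
\[
e^{6\tau^2}\le e^{12}(v_{ij}v_{kj})^{-1/4}.
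\]
For each $j$, \eqref{eq:ratio} and $v_{ij}\le1$ give
\[
\frac1n\sum_i\Big(\frac{q_j(x_i)}{\nu_j}\Big)^4v_{ij}^{-1/4}=\frac{N^3r_j^3}{\nu_j}\sum_i\pi_{ij}v_{ij}^{11/4}\le N^3.
\]
Together with \eqref{eq:moments}, this shows that $M_i=\E X_i^4$ satisfies $\frac1n\sum_iM_i\le e^{12}N^3$.

Since $X_i\ge0$ has mean one, $\E(X_i-1)^4\le2M_i$ and $\E X_i^2\le M_i^{1/3}$. The average of $K$ copies therefore has fourth central moment at most $2M_i/K^3+3M_i^{2/3}/K^2$. Averaging over $i$ and using concavity of $t\mapsto t^{2/3}$ proves (b).

\textbf{Step 4: information.} First ignore the coordinate $A$. Let $Q$ be the law that sends the empty message with probability $\frac12$. Otherwise it draws $k$ uniformly, $B\sim\mathcal N(0,1)$ and $V\sim\mathcal N(0,\sigma^2I)$, independently.

Revealing $j$ can only increase the relative entropy. Extend $Q$ by drawing $j$ with probability $q_j(x_k)$, so that $(k,j)$ has mass $\pi_{kj}/2$. The relative entropy of one message is then at most
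\[
\log2+\sum_{k,j}\Pi_{kj}\Big[\log(v_{kj}r_j^3)+\tfrac12\log^2(r_jv_{kj})+\frac{\Lambda\|u_j-x_k\|^2}{2\sigma^2}\Big].
\]
By \eqref{eq:decay}, the bracket is at most $C(r_j+r_j^{-1}+v_{kj}^{-1/4})$. By \eqref{eq:moments}, the total for $K$ messages is at most $CK$.

Now condition on these coordinates of all $K$ messages. Let $k_1,\dots,k_{K'}$ be the indices in the nonempty ones. The vector of their $A$-coordinates is Gaussian with identity covariance, and its mean lies in
\[
T=\{(F'(x_{k_t}))_{t\le K'}:F'\in\cL_\Lambda\}.
\]
Under $Q_K$, give this vector the density proportional to the supremum over $t\in T$ of the $\mathcal N(t,I)$ densities. This does not depend on $F$. By (F2), the normalizing constant is
\[
\E\sup_{t\in T}e^{\inn{g,t}-\|t\|^2/2}\le e^{\omega(T)}\le e^{\kappa(\Lambda)\sqrt K}.
\]
So the conditional log-likelihood ratio is at most $\kappa(\Lambda)\sqrt K$ everywhere. The chain rule for relative entropy gives (c).
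\end{proof}

The following lemma turns an information bound into a bound on correlation with $g$.

\begin{lemma}\label{lem:info}
Let $g$ be standard Gaussian in $\R^n$. Let $Y$ satisfy $\E\,\KL(P_{Y|g}\|Q)\le I$ for some fixed law $Q$. Let $T_y=\{t_1(y),\dots,t_M(y)\}\subset\R^n$ with measurable $t_1,\dots,t_M$, and let $D$ be a square-integrable random vector with $D\in T_Y$. Then
\[
\E\inn{g,D}\le\sqrt{2I\,\E\|D\|^2}+\E\,\omega(T_Y).
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite. For $\theta>0$ put
\[
f(g,y)=\max_{t\in T_y}\big[\theta\inn{g,t}-\tfrac12\theta^2\|t\|^2\big]-\theta\,\omega(T_y).
\]
By (F2), $\E_ge^{f(g,y)}\le1$ for each $y$. Apply (F3) to the law of $(g,Y)$ and the product of the law of $g$ with $Q$. This gives $\E f(g,Y)\le I$. Hence $\E\inn{g,D}\le I/\theta+\frac\theta2\E\|D\|^2+\E\,\omega(T_Y)$, and we optimize over $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
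Let $h\ge1$ and $\Lambda\ge2h$. Write $\kappa=\kappa(\Lambda)$ and $\kappa'=\kappa(\Lambda-h)$. In Steps 1--3 we prove
\begin{equation}\label{eq:recursion}
\kappa\le C_1\kappa'+C_1h\big(N+\kappa\sqrt N\big)^{1/2},
\end{equation}
where $C_1\ge1$ is universal. No constant in these steps depends on $h$.

\textbf{Step 1: subtracting a coarse approximation.} Fix the inputs and a finite set $\cL\subset\cL_\Lambda$. For $F\in\cL$, let $G_F=G-2h$, with $G$ from Lemma \ref{lem:temper}. Then $0\le F-G_F\le4h$. By \eqref{eq:weights}, the set $\cG=\{G_F:F\in\cL\}$ satisfies
\begin{equation}\label{eq:G}
\omega\big(\{(\alpha_iG(x_i))_i:G\in\cG\}\big)\le2\kappa'\|\alpha\|_2.
\end{equation}
For $z\ge0$ and $\gamma\in\R$, define $\varphi(z,\gamma)=\log(1+ze^{-\gamma})$. Put $H_F=\varphi(e^F,G_F)$. The map $u\mapsto\log(1+e^u)$ has slope at least $\frac12$ on $[0,\infty)$. Writing $F=(F-G_F)+G_F$ and using (F1), we obtain
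\begin{equation}\label{eq:reduce}
\omega(\cL)\le2\,\omega(\{H_F:F\in\cL\})+2\kappa'\sqrt n.
\end{equation}

\textbf{Step 2: a telescoping sum.} Let $F=F_g\in\cL$ maximize $\inn{g,H_F}$. Given $g$, draw i.i.d.\ messages $Y_1,Y_2,\dots$ from $P_F$. For $\ell\ge0$ put $K_\ell=2^\ell\lceil N\rceil$. Let $z_\ell\in\R^n$ be the average of $(U_i(Y_t))_i$ over the first $K_\ell$ messages. Let $z'_\ell$ be the average over the next $K_\ell$, so that $z_{\ell+1}=(z_\ell+z'_\ell)/2$. Define
\[
\psi(z,z',\gamma)=\varphi\big(\tfrac{z+z'}2,\gamma\big)-\tfrac12\varphi(z,\gamma)-\tfrac12\varphi(z',\gamma),
\]
and, coordinatewise,
\[
D_0=\varphi(z_0,G_F),\qquad D_{\ell+1}=\psi(z_\ell,z'_\ell,G_F).
\]
Given $g$, the vectors $z_\ell$ and $z'_\ell$ have the same law. Therefore $\sum_{\ell\le L}\E[D_\ell\,|\,g]=\E[\varphi(z_L,G_F)\,|\,g]$. This tends to $H_F$ by Lemma \ref{lem:message}(b), since $\varphi$ is Lipschitz in $z$. As $\cL$ is finite,
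\begin{equation}\label{eq:telescope}
\omega(\{H_F:F\in\cL\})=\sum_{\ell\ge0}\E\inn{g,D_\ell}.
\end{equation}

\textbf{Step 3: the terms of the sum.} Direct computation gives
\[
\psi(z,z',\gamma)=-\tfrac12\log(1-\rho^2),\qquad\rho=\frac{z-z'}{z+z'+2e^\gamma}.
\]
Since $|\partial_\gamma\rho|\le|\rho|$, we have $|\partial_\gamma\psi|\le\rho^2/(1-\rho^2)$. Since $\partial_\gamma\varphi\in[-1,0]$, we also have $|\partial_\gamma\psi|\le1$. Hence, for all $\gamma$,
\begin{equation}\label{eq:lip}
|\partial_\gamma\psi|\le2\rho^2\le\alpha(z,z'):=2\Big(\frac{z-z'}{z+z'}\Big)^2,
\end{equation}
with $\alpha(0,0)=0$.

Fix $\ell$. Let $\Delta_i$ be the larger of $|z_{\ell,i}e^{-F(x_i)}-1|$ and $|z'_{\ell,i}e^{-F(x_i)}-1|$, and let $\alpha_i=\alpha(z_{\ell,i},z'_{\ell,i})$. We claim that
\begin{equation}\label{eq:second}
\alpha_i\le8\Delta_i^2,\qquad0\le D_{\ell+1,i}\le84h\Delta_i^2.
\end{equation}
The first bound is clear if $\Delta_i>\frac12$. Otherwise it follows from $z_{\ell,i}+z'_{\ell,i}\ge e^{F(x_i)}$. For the second, suppose first that $\Delta_i\le\frac14$. Then $\rho^2\le4\Delta_i^2\le\frac14$, and so $\psi\le\rho^2\le4\Delta_i^2$. If $\Delta_i>\frac14$, then $F-G_F\le4h$ gives
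\[
\psi\le\log\big(1+e^{4h}(1+\Delta_i)\big)\le4h+1+\Delta_i\le84h\Delta_i^2.
\]
By \eqref{eq:second} and Lemma \ref{lem:message}(b),
\[
\E\|\alpha\|_2^2\le C4^{-\ell}n,\qquad\E\|D_{\ell+1}\|^2\le Ch^24^{-\ell}n.
\]

Apply Lemma \ref{lem:info} with $Y$ the first $2K_\ell$ messages and $T_Y=\{\psi(z_\ell,z'_\ell,G):G\in\cG\}$. By Lemma \ref{lem:message}(c), we may take $I=C2^\ell(N+\kappa\sqrt N)$. The weights $\alpha$ depend only on $Y$. So \eqref{eq:lip}, (F1) and \eqref{eq:G} give $\omega(T_Y)\le2\kappa'\|\alpha\|_2$. Thus
\[
\E\inn{g,D_{\ell+1}}\le C\sqrt n\,\Big[2^{-\ell/2}h\big(N+\kappa\sqrt N\big)^{1/2}+2^{-\ell}\kappa'\Big].
\]
The same bound with $\ell=0$ holds for $\E\inn{g,D_0}$. Indeed, $0\le D_{0,i}\le4h+z_{0,i}e^{-F(x_i)}$ gives $\E\|D_0\|^2\le Ch^2n$. Also $|\partial_\gamma\varphi|\le1$ gives $\omega(\{\varphi(z_0,G):G\in\cG\})\le2\kappa'\sqrt n$.

Sum these bounds in \eqref{eq:telescope} and insert the result into \eqref{eq:reduce}. Taking the supremum over $\cL$ and over all inputs proves \eqref{eq:recursion}.

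\textbf{Step 4: solving the recursion.} By \eqref{eq:crude}, $\kappa$ is finite. Since $C_1h(\kappa\sqrt N)^{1/2}\le\frac12\kappa+\frac12C_1^2h^2\sqrt N$, inequality \eqref{eq:recursion} implies
\[
\kappa(\Lambda)\le2C_1\kappa(\Lambda-h)+3C_1^2h^2e^{\Lambda/2}.
\]
Choose $h=2\log(4C_1)$ and put $a(\Lambda)=e^{-\Lambda/2}\kappa(\Lambda)$. Then $a(\Lambda)\le\frac12a(\Lambda-h)+3C_1^2h^2$ for $\Lambda\ge2h$. On $(0,2h]$ we have $a\le2he^{3h}$ by \eqref{eq:crude}. Hence $a$ is bounded, which is \eqref{eq:goal}.

\textbf{Step 5: all sample sizes.} By (F4) and \eqref{eq:goal}, $\RS(\cL_\Lambda)\le C\sqrt{e^\Lambda/n}$. This proves the theorem when $n\ge e^\Lambda$.

Otherwise let $h'=\Lambda-\log n>0$. If $h'>\Lambda/2$, then $\RS(\cL_\Lambda)\le\Lambda\le2h'$. If $h'\le\Lambda/2$, Lemma \ref{lem:temper} gives
\[
\RS(\cL_\Lambda)\le2h'+2\RS(\cL_{\log n})\le2h'+C.
\]
In both cases we conclude with $\Phi_n(\Lambda)\ge\max\{\log2,h'/2\}$.
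\end{proof}

\subsection{Proofs for Finite $p$}

We need a bound for the few classes of large norm that has no factor $\log n$.

\begin{lemma}\label{lem:frob}
Let $\mathcal M$ be the class of log-partition functions with $m\ge2$ classes and $\|w\|_{2,2}\le R$. Put $L=R\sqrt{\log m}$. Then $\omega(\mathcal M)\le CL\log(2+L)\sqrt n$.
\end{lemma}

\begin{proof}
Let $f(t)=\log\sum_je^{t_j}$, and view $w$ as an $m\times d$ matrix $W$. The function $f$ is $1$-Lipschitz for $\|\cdot\|_\infty$. Its second derivative in a direction $v$ is a variance, and so is at most $\|v\|_\infty^2$.

Let $W$ maximize $\sum_ig_if(Wx_i)$ over a finite set of feasible matrices. Use the messages $Y_t=W+R\,\Xi_t$, with independent standard Gaussian matrices $\Xi_t$. Each has relative entropy at most $\frac12$ from the law of $R\,\Xi_t$. Let $W_\ell$ and $W'_\ell$ be the averages of the first $2^\ell$ messages and of the next $2^\ell$. Put
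\[
D_{0,i}=f(W_0x_i)-f(0),\qquad D_{\ell+1,i}=f(W_{\ell+1}x_i)-\tfrac12f(W_\ell x_i)-\tfrac12f(W'_\ell x_i).
\]
As in \eqref{eq:telescope}, the expected maximum equals $\sum_\ell\E\inn{g,D_\ell}$.

We have $\E D_{0,i}^2\le CL^2$. Also $|D_{\ell+1,i}|\le\min\{\|v\|_\infty,\|v\|_\infty^2\}$ for $v=(W_\ell-W'_\ell)x_i$. The coordinates of $v$ are centered Gaussians of variance at most $2^{1-\ell}R^2$. So $(\E D_{\ell+1,i}^2)^{1/2}\le C\min\{L2^{-\ell/2},L^22^{-\ell}\}$. Lemma \ref{lem:info}, with each $T_Y$ a single point, bounds the sum by
\[
CL\sqrt n\,\Big(1+\sum_{\ell\ge0}\min\{1,L2^{-\ell/2}\}\Big)\le CL\log(2+L)\sqrt n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:p}]
Let $m=\min\{c,\lceil e^\lambda\rceil\}$. Since $Z_w$ is invariant under permutations, we may assume $\|w_1\|\ge\dots\ge\|w_c\|$. By \eqref{eq:lambda}, the first $m$ vectors have $\ell_{2,2}$-norm at most $\Lambda m^{1/2-1/p}\le\sqrt2\,\lambda e^{\lambda/2}$. By Lemma \ref{lem:frob}, their log-partition functions $Z^{(1)}$ form a class of width at most $C\lambda^{5/2}e^{\lambda/2}\sqrt n$. If $m=c$, (F4) finishes the proof of the upper bound.

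Otherwise each remaining vector has norm at most $\Lambda m^{-1/p}\le\lambda$. Their log-partition functions $Z^{(2)}$ lie in $\log(c-m)+\cL_\lambda$, which has width at most $Ce^{\lambda/2}\sqrt n$ by \eqref{eq:goal}. Now $Z_w=\log(e^{Z^{(1)}}+e^{Z^{(2)}})$ is a $1$-Lipschitz function of $(Z^{(1)},Z^{(2)})$ for the Euclidean norm. By (F1), $\omega(\cP_p)$ is at most the sum of the two widths. Again (F4) gives the upper bound.

For the lower bound, apply Theorem \ref{thm:lower}(a) with $k=1$, $m=c=\lfloor e^\lambda\rfloor$ and $b=\lambda$. Then $\eta\ge\log(2-1/e)$.
\end{proof}

\subsection{Proofs for the Applications}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
The upper bound follows from Proposition \ref{prop:split}, \eqref{eq:label} and Theorem \ref{thm:upper}. For the lower bound, Proposition \ref{prop:split} lets us treat the two terms separately. Orthonormal inputs give the first. Theorem \ref{thm:lower}(a), with $m=\min\{n,\lfloor e^\Lambda\rfloor\}$ and $k=\lfloor c/m\rfloor$, gives the second.
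\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gen}]
The losses lie in $[\log c-2\Lambda,\log c+2\Lambda]$. Combine (F5) with Proposition \ref{prop:split} and Theorems \ref{thm:upper} and \ref{thm:p}. The last claim is Theorem \ref{thm:lower}(b) with the same $m$ as above and $k=\lfloor(c-1)/m\rfloor\ge c/(2m)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ot}]
Put $\Lambda=1/\varepsilon$. The semi-dual formula \cite{G16} states that
\[
\OT_\varepsilon(P,Q)=\sup_f\Big[\int f\,dQ-\varepsilon\int\log\Big(\int e^{\Lambda(f(u)+\inn{x,u})}\,dQ(u)\Big)dP(x)\Big],
\]
where $f$ ranges over continuous functions. As a function of $x$, the logarithm is a constant plus a uniform limit of members of $\cL_\Lambda$. So the supremum over $Q$ in the corollary is at most $\varepsilon\sup_{F\in\cL_\Lambda}|\int F\,d(P-P_n)|$. Since $0\in\cL_\Lambda$, symmetrization bounds its expectation by $4\varepsilon\,\E\,\RS(\cL_\Lambda)$. Theorem \ref{thm:upper} gives the upper bound.

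Conversely, take $F\in\cL_\Lambda$, and merge classes so that the $u_j$ are distinct. Let $Q$ put mass $Q_j=\int q_j\,dP$ on $u_j$. The semi-dual objective is concave in $(f(u_j))_j$, and its gradient vanishes at $f(u_j)=\varepsilon\log(\mu_j/Q_j)$. This $f$ is therefore optimal for $P$. Using it for $P_n$ gives
\[
\OT_\varepsilon(P_n,Q)-\OT_\varepsilon(P,Q)\ge\varepsilon\int F\,d(P-P_n).
\]
Now take $P$ and the functions $F=Z_w-\log c$ from the proof of Theorem \ref{thm:lower}(b), with $p=\infty$, $b=\Lambda$, $m=\min\{n,\lfloor e^\Lambda\rfloor\}$, $k=1$ and $c=m+1$. This gives the lower bound $\varepsilon\Phi_n(\Lambda)/63$.
\end{proof}

\section{Conclusion}

For the multinomial logistic loss, the bound of \cite{LDZK} is tight up to logarithms while the number of classes is small relative to the norm budget. For larger $c$ the log-partition term saturates, and any further growth comes from the labels that occur. With a separate norm constraint on each class, the saturation level is of order $\log(1+\sqrt{e^\Lambda/n})$.

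Two gaps remain. For finite $p$, the upper and lower bounds differ by the factor $\lambda^{5/2}\le(p\log\Lambda)^{5/2}$. Also, the universal constant produced by our proof of Theorem \ref{thm:upper} is large, so a numerically useful version would need further work.

\appendix
\section{Standard Inequalities}

\begin{enumerate}
\item[(F1)] \emph{Sudakov--Fernique comparison} \cite{BLM}. Let $(t_\theta)$ and $(t'_\theta)$ be bounded families in Euclidean spaces. If $\|t_\theta-t_{\theta'}\|\le\|t'_\theta-t'_{\theta'}\|$ for all $\theta,\theta'$, then $\omega(\{t_\theta\})\le\omega(\{t'_\theta\})$.
\item[(F2)] \emph{McMullen--Vitale inequality} \cite{McMullen,Vitale}. For bounded $T\subset\R^n$, we have $\E\sup_{t\in T}e^{\inn{g,t}-\|t\|^2/2}\le e^{\omega(T)}$.
\item[(F3)] \emph{Donsker--Varadhan inequality} \cite{BLM}. If the negative part of $f$ is $P$-integrable, then $\E_Pf\le\KL(P\|Q)+\log\E_Qe^f$.
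\item[(F4)] \emph{Rademacher sums} (see \cite{LDZK}). For any class, $\RS(\cF)\le\sqrt{\pi/2}\;\omega(\cF)/n$. In a Hilbert space, $\E\|\sum_i\epsilon_ix_i\|\ge(\frac12\sum_i\|x_i\|^2)^{1/2}$.
\item[(F5)] \emph{Rademacher generalization bound} \cite[Theorem 3.1]{MRT}. Suppose the members of $\cF$ take values in a common interval of length $b$. With probability at least $1-\delta$, every $f\in\cF$ has expectation at most its sample mean plus $2\RS(\cF)+3b\sqrt{\log(2/\delta)/(2n)}$.
\end{enumerate}

\end{document}
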